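# A Cube-Root Law for Age of Information in Exponential Tandem Queues with Network-Wide Breakdowns

Claude

*Autonomous unpublished manuscript*

**Abstract.** A breakdown that halts a whole multi-hop network makes status updates pile up at its entrance. We determine what this costs in average age of information (AAoI) for $N$ first-come first-served exponential queues with infinite buffers. The queues fail together at a constant rate, and repair times have finite variance. The benchmark is the delay of a reliable tandem slowed by the availability factor, plus the mean residual repair time. For Poisson updates, one scalar equation gives the excess of the AAoI over this benchmark, up to absolute constant factors and an additive term of the order of one sampling interval. The constants do not depend on $N$, the service rates, the stable load or the repair law. For identical nodes at a fixed load $\rho<1$ and renewal updates with finite variance, the AAoI equals the mean delay of $N+\eta(\sigma)(N/\rho)^{1/3}+o(N^{1/3})$ benchmark hops. Here $\sigma^2$ is the sum of a sampling term and a breakdown term, and $\eta$ is a universal function with the sign of $\sigma-1$.

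## I. Introduction

Remote monitoring and control depend on updates that cross many relays, and these relays may share a power supply, a controller or a source of interference. Freshness at the monitor is measured by the age of information (AoI), the time since the newest delivered update was generated [2]. A designer needs to know how its average depends on the length of the route and on the failure statistics.

The AAoI of reliable tandems has been analyzed or bounded in [3]–[5]. Breakdowns have been treated for a single server [6] and for parallel servers [7]. Senthil Kumar, Dadlani and Tabassum [1] studied AoI in an exponential tandem that breaks down as a whole. They analyzed two nodes and used simulation for longer lines. The obstacle is that a common breakdown destroys the product form.

Queueing theory describes long tandems to first order. Traffic becomes Poisson after many exponential nodes [8], and delay grows linearly with length [9]. Delay tail bounds are given in [10]. The size of the correction due to bursty input is more delicate, and the two-moment decomposition of [11] predicts that it stays bounded as $N$ grows. Cube-root *fluctuations* are known for the time to clear one large batch [12], [13]. The closest result to ours is that of Chhita, Ferrari and Spohn [14], who found the limit law of the exclusion process height under homogeneous random initial data. Our function $\eta$ is the mean of their law.

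This paper treats the common-breakdown model of [1] for arbitrary $N$ and any repair law with finite variance.

1. For Poisson updates, Theorem 1 determines the breakdown penalty up to absolute constants, uniformly over all parameters. It covers unequal rates, heavy traffic, weak failures and rare long repairs. For the AAoI, and for the delay in very light traffic, there is an additive uncertainty of the order of one sampling interval.
2. For identical nodes at a fixed stable load and finite-variance renewal updates, Theorem 2 gives the exact coefficient of the $N^{1/3}$ term. This yields the rate $n^{-2/3}$, in block average, at which the mean delay at node $n$ approaches its M/M/1 value when $\sigma\neq1$.

The proof expresses the penalty through the departure times of low-priority packets. Such second-class particles were used to obtain cube-root bounds in [15], and Lemma 2 adapts the method of [16]. Nonnegativity of the penalty is an instance of known directional convexity comparisons [17]. Our contribution is its size.

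## II. System Model and Assumptions

Updates traverse $N$ first-come first-served nodes with infinite buffers and independent exponential service times of rates $\mu_1,\dots,\mu_N$. While operational, the network fails at rate $\alpha\ge0$. Repair times are i.i.d. copies of $R$, with $\mathbb ER^2<\infty$. During a repair all service stops, sampling continues, and no packet is lost.

The source is a renewal process of rate $\lambda$. Its positive intervals $Y$ have squared coefficient of variation $c_Y^2<\infty$. Sampling, service and failures are independent, and the system is stationary. Let $\Delta_N$ be the AAoI and $W_N$ the mean sojourn time. Put

$$p=\frac1{1+\alpha\mathbb ER},\quad m_i=p\mu_i,\quad m=\min_i m_i,\quad \varepsilon=m-\lambda,\quad v=\lambda p\alpha\,\mathbb ER^2 .$$

We assume $\varepsilon>0$, which suffices for stability. The more restrictive condition stated in [1] is not needed, and we do not use the transforms given there.

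**Definition 1.** The *benchmark delay* and the *penalty* are

$$W^0_N=\sum_{i=1}^N\frac1{m_i-\lambda}+\frac v{2\lambda},\qquad P=\lambda\,(W_N-W_N^0).$$

For $0\le r<m$, define

$$q(r)=\sum_i\frac r{m_i-r},\quad \tau(r)=q'(r),\quad K(r)=\frac{q''(r)}2=\sum_i\frac{m_i}{(m_i-r)^3},\quad H(r)=\big(r^2K(r)\big)^{1/3}.$$

We omit the argument when $r=\lambda$, and set

$$H_1=\max\{H,1\},\qquad T(y)=\sqrt{Ky}+y/\varepsilon .$$

The ratio $T(y)/y$ decreases and $T(y)/\sqrt y$ increases. Directly from the definitions,

$$m\le K\varepsilon^3,\quad H_1\le K\varepsilon^2,\quad \frac{H^2}\lambda\le T(H)\le\frac{2H^2}\lambda,\quad K(r)\le8K\ \text{ for } r\le\lambda+\frac\varepsilon2. \tag{1}$$

Look backward from time $0$. The elapsed part $R_0$ of a repair in progress, taken as zero if there is none, has mean $v/(2\lambda)$. The age is at least $R_0$, so $\mathbb ER^2<\infty$ is necessary for a finite AAoI when $\alpha>0$.

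From time $-R_0$ backward, run a clock at speed $1/p$ while the network works, and stop it during repairs. On this clock, the service attempts of node $i$ form a Poisson process $S_i$ of rate $m_i$. The first $t$ units span a real time $\Theta(t)$, equal to $pt$ plus a compound Poisson process with rate $p\alpha$ and jumps $R$. They contain $A(t)=\Gamma(\Theta(t))$ updates, where $\Gamma$ is an independent stationary copy of the sampling process. Thus $A$ has stationary increments and $\mathbb EA(t)=\lambda t$. Define

$$D(t)=\min_{0=t_N\le\dots\le t_0=t}\sum_{i=1}^NS_i(t_i,t_{i-1}],\qquad X=A-D,\qquad M=\sup_{t\ge0}X(t).$$

The process $D$ is independent of $A$. It counts departures from an initially empty tandem with a saturated source [18], so $D(t)/t\to m$ and $M<\infty$. Its law does not depend on the order of the rates [19]. We may therefore assume that all its jumps are jumps of a Poisson process $S$ of rate $m$. If $A$ is replaced by a Poisson process of rate $r$, Jackson's theorem gives $\mathbb EM=q(r)$.

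**Proposition 1.** We have $P=\mathbb EM-q$. Whenever this is finite,

$$\frac{1-c_Y^2}{2\lambda}\le\Delta_N-W_N\le\frac{1+c_Y^2}{2\lambda}. \tag{2}$$

*Proof.* Iterating the reflection formula for one queue shows that the number of packets at time $0$ is $M$ plus the number generated during $R_0$. Little's law gives the first claim.

The age at time $0$ exceeds $w$ exactly when the first update generated after $-w$ is undelivered. By stationarity, the age has the law of the delivery time of the first update generated after $0$. Palm inversion gives

$$\Delta_N=\lambda\,\mathbb E\big[Y^2/2+Yf(Y)\big],$$

where $f(y)$ is the mean sojourn time of a packet preceded by an interval of length $y$.

Moving all previous packets earlier cannot delay a packet, so $f$ is nonincreasing. Generating the packet later cannot advance its delivery, so $f(y)+y$ is nondecreasing. Both comparisons use the stationarity of service and failures. Hence $-\operatorname{Var}Y\le\operatorname{Cov}(Y,f(Y))\le0$, which gives (2). ∎

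## III. AAoI of Unreliable M/M/1 Tandem Queues of Any Length

In this section the source is Poisson. Then $A$ is compound Poisson, with batches of size $b$ arriving at rate $\nu_b$, and $\sum_b b\nu_b=\lambda$. For $b\ge2$ we have $\nu_b=p\alpha\Pr[B=b]$, where $B$ is Poisson with mean $\lambda R$ given $R$.

The lemmas below hold for any batch rates with $\sum_b b\nu_b=\lambda<m$ and $\sum_b b^2\nu_b<\infty$. The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such constants. Put

$$F(z)=\sum_{b\ge2}\nu_b\,b^2\,\frac{T(b+z)}{b+z},\qquad V(z)=\sum_{b\ge1}\nu_b\,b\min\{b,z\}.$$

The function $F$ is nonincreasing, and $F(2z)\ge F(z)/\sqrt2$.

### A. An identity for the penalty

For integers $y\ge0$, let

$$G(t)=M-\sup_{s\ge t}X(s),\qquad u_y=\sup\{t:X(t)\ge M-y\},\qquad U(y)=\mathbb Eu_y .$$

Then $G(t)\le y$ exactly when $t<u_y$. Inserting a batch of size $b$ at time $t$ raises $M$ by $(b-G(t))^+$ and changes $G(t)$ to $(G(t)-b)^+$. It cannot decrease $u_0$. Integrated over $t$, the mean increase of $M$ is $\sum_{y=0}^{b-1}U(y)$. In queueing terms, $U(y)$ is the mean operational sojourn time of packet $y+1$ in an added low-priority batch.

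To pass between two sets of batch rates, give the points to be added or deleted independent uniform marks, and switch them in the order of their marks. The strong law for $A(t)/t$ holds uniformly along this interpolation. So if both total rates are below $m$, only finitely many switches change $M$. We sum these changes and apply the Mecke formula [20].

There are two consequences. First, if $A'$ is obtained by lowering $\nu_1$ by $\delta$, then

$$\delta\,U'(0)\le\mathbb EM-\mathbb EM'\le\delta\,U(0), \tag{3}$$

where primes refer to $A'$. In particular, $U(0)=\tau(r)$ for Poisson input of rate $r$.

Second, let $A_\theta$ have batch rates $\theta\nu_b$ for $b\ge2$, with single arrivals making up the total rate $\lambda$. Since $A_0$ is Poisson,

$$P=\int_0^1\sum_{b\ge2}\nu_b\sum_{y=1}^{b-1}\big(U_\theta(y)-U_\theta(0)\big)\,d\theta . \tag{4}$$

The subtraction is valid because $U_\theta(0)$ is bounded by Lemma 5, whose proof does not use (4). The integrand is nonnegative. Thus $P\ge0$, and the penalty of $A_\theta$ is nondecreasing in $\theta$.

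### B. Estimates for the input and the reliable line

Write $\tilde A(t)=A(t)-\mathbb EA(t)$ and

$$Z(\delta)=\sup_{t\ge0}\big\{|\tilde A(t)-\tilde A(\tau)|-\delta|t-\tau|\big\}.$$

**Lemma 1.** For $\delta>0$ and $0<z\le\infty$, we have $\mathbb E\min\{Z(\delta),z\}\le4V(z)/\delta$. For a Poisson process of any rate $r$, the corresponding bound is $\mathbb EZ(\delta)\le4r/\delta$.

*Proof.* There are two signs and two time directions. It suffices to bound each of the four truncated suprema in mean by $V(z)/\delta$.

By the Pollaczek–Khinchine formula, $\sup_s(\tilde A(s)-\delta s)$ is a geometric sum of ladder heights. The mean number of terms is $\lambda/\delta$, and their density at $w$ is $\sum_{b>w}\nu_b/\lambda$. The bound follows from subadditivity of $\min\{\cdot,z\}$.

The variable $\sup_s(-\tilde A(s)-\delta s)$ vanishes if $\delta\ge\lambda$. Otherwise it is exponential, with rate $\phi$ satisfying

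$$\delta\phi=\sum_b\nu_b(e^{-\phi b}-1+\phi b)\le\phi^2V(1/\phi).$$

Since $V$ increases and $V(z)/z$ decreases, $\min\{1/\phi,z\}\le V(z)/\delta$. ∎

**Lemma 2.** For Poisson input of rate $r<m$ with $H(r)\ge1$, we have $\mathbb E|u_0-\tau(r)|\le CH(r)^2/r$.

*Proof.* Fix $t$. Let $\mathbb E^{r,s}$ refer to Poisson input with rate $r$ on $[0,t]$ and rate $s$ afterward. Put $\Omega=M-A(t)$ and $\varphi(z)=q(z)-zt$. We claim that for $0<r,s<m$,

$$\mathbb E^{r,s}(r/s)^\Omega=e^{(s-r)t}\prod_i\frac{m_i-s}{m_i-r}=\exp\int_s^r\varphi(z)\frac{dz}z. \tag{5}$$

In forward time, the line starts in equilibrium for rate $s$, with $Q$ packets, and is fed at rate $r$ for a time $t$. The variable $\Omega$ is $Q$ minus the number of departures. The initial law has density $(s/r)^Q\prod_i(m_i-s)/(m_i-r)$ with respect to equilibrium for rate $r$. In that equilibrium, the number of departures is Poisson with mean $rt$ by Burke's theorem. This proves (5).

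Write $\Omega=\max\{\Omega_-,\Omega_+\}$, where $\Omega_-$ and $\Omega_+$ are the suprema of $X-A(t)$ over $[0,t]$ and $[t,\infty)$. Each uses the arrivals on its own side of $t$ only. The event $\{u_0>t\}=\{\Omega_+=\Omega\}$ becomes more likely when $s$ increases. For $a>0$ with $re^{2a}<m$, the Cauchy–Schwarz inequality and (5) give

$$\Pr[u_0>t]^2\le\mathbb E^{re^{2a},re^a}e^{a\Omega}\;\mathbb E^{r,re^a}e^{-a\Omega}=\exp\int_0^a\big[\varphi(re^{w+a})-\varphi(re^w)\big]dw .$$

Take $a=1/(8H(r))$. Then $re^{2a}-r\le r/(2H(r))\le(m-r)/2$. Hence $\tau(z)\le\tau(r)+8H(r)^2/r$ on $[r,re^{2a}]$.

For $t=\tau(r)+(8+\xi)H(r)^2/r$ with $\xi\ge0$, we have $\varphi'\le-\xi H(r)^2/r$ on that interval. Therefore $\Pr[u_0>t]\le e^{-\xi/128}$. Since $\mathbb Eu_0=\tau(r)$, this upper tail bound proves the lemma. ∎

**Lemma 3.** For each $y\ge H_1$ there is a random time $\omega_y$, determined by $D$ and by auxiliary randomness independent of $(A,D)$, such that

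$$\mathbb E[\lambda\omega_y-D(\omega_y)]\ge q-Cy,\quad \mathbb E|\omega_y-\tau|\le CT(y),\quad \Pr[\omega_y\ge\tau+T(y)]\ge0.9 .$$

*Proof.* For $0<\delta\le\varepsilon/2$, take an auxiliary Poisson process $A^r$ of rate $r=\lambda+\delta$. Let $u$ be the time $u_0$ for $A^r-D$. At time $u$ this process is one below its maximum. Also,

$$2K\delta\le\mathbb Eu-\tau\le16K\delta,\qquad q(r)\ge q+\delta\tau .$$

Lemma 1 gives $\mathbb E\tilde A^r(u)\le\delta\,\mathbb E|u-\tau|+4r/\delta$. Hence

$$\mathbb E[\lambda u-D(u)]\ge q-1-16K\delta^2-\delta\,\mathbb E|u-\tau|-4r/\delta. \tag{6}$$

Let $L$ be a large absolute constant.

*Case 1: $L\sqrt{y/K}\le\varepsilon/2$.* Take $\delta=L\sqrt{y/K}$ and $\omega_y=u$. Then $H(r)^3\ge K\delta^2\ge1$. Since $\lambda K^2=(KH)^{3/2}$,

$$H(r)^2/r\le4(rK^2)^{1/3}\le4(2L)^{1/3}\sqrt{Ky}.$$

The shift $\mathbb Eu-\tau$ lies between $2L\sqrt{Ky}$ and $16L\sqrt{Ky}$, while $T(y)\le2\sqrt{Ky}$. Lemma 2 gives the last two claims once $L$ is fixed large enough. The first follows from (6), because $\lambda/\delta\le H^{3/2}/\sqrt y\le y$.

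*Case 2: $K\varepsilon^2<4L^2y$.* Take $\delta=\varepsilon/2$. Then $r\ge m/2$, so $H(r)\ge1$. Lemma 2 and (1) give

$$\mathbb E|u-\tau|\le CK\varepsilon\le Cy/\varepsilon,\qquad m/\varepsilon\le Cy,\qquad T(y)\le Cy/\varepsilon .$$

The right side of (6) is therefore at least $q-Cy$. Put $\omega_y=u+L'y/\varepsilon$, with an absolute constant $L'$ large enough for the third claim. The second claim is immediate. Lemma 1 for $S$, with slope $\varepsilon$, gives

$$\mathbb E[D(\omega_y)-D(u)]\le\mathbb E[S(\omega_y)-S(u)]\le mL'y/\varepsilon+Cy .$$

The first claim follows because $m-\lambda=\varepsilon$. ∎

By independence, $\mathbb EA(\omega_y)=\lambda\,\mathbb E\omega_y$. Consequently

$$\mathbb EM\ge q-CH_1,\qquad 0\le\mathbb E[M-X(\omega_y)]\le P+Cy. \tag{7}$$

**Lemma 4.** Let $g_\delta(t)=\delta(t-\tau)^++\min\{\delta,\lambda\}(\tau-t)^+$. For $0\le\delta\le\varepsilon/2$,

$$\mathbb E\sup_t\{\lambda t-D(t)+g_\delta(t)\}\le q+C(H_1+K\delta^2).$$

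*Proof.* Put $r_+=\lambda+\delta$ and $r_-=(\lambda-\delta)^+$. The supremum equals $\max\{\Lambda_+,\Lambda_-\}$, where

$$\Lambda_\pm=\sup_t\{r_\pm t-D(t)\}-(r_\pm-\lambda)\tau .$$

By Jensen's inequality, $\mathbb E\Lambda_\pm\le q(r_\pm)-(r_\pm-\lambda)\tau\le q+8K\delta^2$. With $\omega=\omega_{H_1}$, both variables are at least $\lambda\omega-D(\omega)-\delta|\omega-\tau|$. By Lemma 3, their minimum has mean at least $q-C(H_1+K\delta^2)$. The maximum is the sum minus the minimum. ∎

### C. Estimates for the unreliable line

Call $h$ *admissible* if $h\ge H_1$ and $F(h)\le h$. Every large $h$ is admissible. An admissible value for $A$ is also admissible for each $A_\theta$.

**Lemma 5.** If $h$ is admissible, then $P\le Ch$ and $\mathbb E(u_y-\tau)^+\le CT(y+h)$ for all integers $y\ge0$.

*Proof.* Let $\delta(z)=z/(4T(z))$. This function increases, with $\delta(z)\le\varepsilon/4$ and $K\delta(z)^2\le z$. Let $\zeta$ be the first $z\in\{h,2h,4h,\dots\}$ for which $Z(\delta(z))\le z$. Summing over this set,

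$$\mathbb E\zeta\le h+\sum_zz\Pr[Z(\delta(z))>z].$$

For $z\le K\varepsilon^2$, Lemma 1 bounds the summand by $CV(z)\sqrt{K/z}$. Moreover, $\sum_z\min\{b,z\}/\sqrt z\le Cb/\sqrt{b+h}$.

For $z>K\varepsilon^2$ we have $\delta(z)\ge\varepsilon/8$. These terms total at most $2\,\mathbb EZ(\varepsilon/8)\le CV(\infty)/\varepsilon$. Thus

$$\mathbb E\zeta\le h+C\big(F(h)+\lambda T(h)/h\big)\le Ch,$$

where we used $\lambda T(h)/h\le2\lambda\sqrt{K/H_1}\le2H$.

Since $A$ is nondecreasing, $\tilde A(t)-\tilde A(\tau)\le\zeta+g_{\delta(\zeta)}(t)$. The variable $\zeta$ depends only on $A$. Conditioning on $A$ and applying Lemma 4 gives, for $0\le\delta\le\varepsilon/4$,

$$\mathbb E\sup_t\{X(t)+\delta(t-\tau)^+\}\le q+C(h+K\delta^2).$$

Taking $\delta=0$ bounds $P$. The supremum is at least $M-y+\delta(u_y-\tau)^+$. Taking $\delta=\delta(y+h)$ and using (7) proves the second claim. ∎

**Lemma 6.** There is an absolute constant $C_1\ge1$ such that the following hold.

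(a) If $h$ is admissible and $y\ge C_1h$, then $U(y)-U(0)\ge cT(y)$.

(b) If $H\ge1$ and $F(H)\le H/3$, then for all integers $y\ge1$,

$$U(y)-U(0)\asymp y\,\frac{T(y+H)}{y+H}.$$

*Proof.* (a) By (7), Lemma 5 and Markov's inequality, there is an absolute $C_2\ge1$ such that for every $z\ge h$,

$$\Pr\big[\omega_z\ge\tau+T(z),\ M-X(\omega_z)\le C_2z\big]\ge0.8. \tag{8}$$

Take $z=y/C_2$. On this event, $u_y\ge\tau+T(z)$. By Lemma 5,

$$\Pr[u_0>\tau+T(z)/2]\le C\sqrt{h/z}\le0.1$$

when $C_1$ is large. Since $u_y\ge u_0$ always, $U(y)-U(0)\ge0.35\,T(z)\ge cT(y)$.

(b) *Upper bound.* The value $h=H$ is admissible. By (1), $F(H)\ge\frac23(\lambda-\nu_1)H/\lambda$, so $\nu_1\ge\lambda/2$.

Lower $\nu_1$ by $\delta=\lambda/(2H)$. This cannot increase $K$, $H$ or $F$, so the original $H$ remains admissible. Lemma 5 gives $\mathbb EM'\le q(\lambda-\delta)+CH$. From (3) and $P\ge0$ we obtain $U(0)\ge\tau-CT(H)$. Together with Lemma 5, this gives

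$$\mathbb E|u_y-\tau|\le CT(y+H), \tag{9}$$

which proves the upper bound for $y\ge H$.

Let $A^{(1)}$ count the single arrivals. After a single arrival is inserted at $t$, we have $t<u_y$ exactly when the original gap satisfies $G(t)\le y+1$. The Mecke formula therefore gives $\mathbb EA^{(1)}(u_y)=\nu_1U(y+1)$. For $y\le H$, Lemma 1 with slope $\lambda/H$ and (9) yield

$$\nu_1\big(U(y+1)-U(y)\big)=\mathbb E\tilde A^{(1)}(u_y)\le\frac\lambda H\,\mathbb E|u_y-\tau|+4H\le CH .$$

Each such increment of $U$ is thus at most $CT(H)/H$, as required.

*Lower bound.* By (a) and monotonicity of $U$, it suffices to prove

$$U(j)-U(j-1)=\int_0^\infty\Pr[G(t)=j]\,dt\ge c\,T(H)/H,\qquad1\le j\le H. \tag{10}$$

Choose an absolute $C_3$ such that $u_{\lfloor H\rfloor}\le\tau+C_3T(H)$ with probability at least $0.9$. Let $I$ and $I'$ be the two consecutive intervals of length $T(H)$ that follow $\tau+C_3T(H)$. Put $z=(C_3+2)^2H$ and $n=\lceil C_2z\rceil$.

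The number $\Pi$ of single arrivals in $I'$ is Poisson, with mean $\kappa\in[H^2/2,2H^2]$. By (8) and Chebyshev's inequality, the following hold together with probability at least $0.6$:

- $G(t)>\lfloor H\rfloor$ throughout $I$;
- $\omega_z\ge\sup I'$ and $M-X(\omega_z)\le n$;
- $\Pi\le\kappa+4\sqrt\kappa$.

Fix $t\in I$. Insert $n$ single arrivals, one at a time, at independent uniform points of $I'$. Each insertion lowers $G(t)$ by zero or one. On the event above, the final value is zero, so $G(t)$ takes the value $j$ along the way.

After $k\le n$ insertions, the input law has density $\Pi(\Pi-1)\cdots(\Pi-k+1)/\kappa^k$ with respect to the original law, where $\Pi$ now denotes the total count. On $\{\Pi\le\kappa+4\sqrt\kappa+n\}$, this density is at most

$$\exp\{n(4\sqrt\kappa+n)/\kappa\}\le C.$$

Summing over $k$ gives $0.6\le C(n+1)\Pr[G(t)=j]$. Integration over $I$ proves (10). ∎

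### D. The penalty for every $N$

**Theorem 1.** Suppose the source is Poisson, $\lambda<p\min_i\mu_i$ and $\mathbb ER^2<\infty$. Let $x\ge0$ be the unique solution of

$$x=\frac{\lambda v}{\varepsilon}+p\alpha\,\mathbb E\left[(\lambda R)^2\sqrt{\frac K{H_1+x+\lambda R}}\,\right]. \tag{11}$$

Then $P\ge0$ and

$$W_N^0+\frac P\lambda\le\Delta_N\le W_N^0+\frac{P+1}\lambda,\qquad c\,(1+x)\le1+P\le C\,(1+x).$$

If $H\ge1$, then $cx\le P\le Cx$. The constants do not depend on any parameter of the model.

The condition $H\ge1$ holds whenever $\lambda/m\ge1/2$. For identical nodes it also holds whenever $\lambda/m\ge N^{-1/2}$.

*Proof.* The bounds on $\Delta_N$ are (2), and $P\ge0$ follows from (4). The right side of (11) is continuous and nonincreasing in $x$, so there is a unique solution.

*Step 1: reduction to $F$.* For $b\ge2$, we have $b^2\asymp b(b-1)$. For any $f\ge0$,

$$\mathbb E[B(B-1)f(B)\mid R]=(\lambda R)^2\,\mathbb E[f(B+2)\mid R].$$

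For $z\ge1$, Jensen's inequality and $\mathbb E[(B+1)^{-1}\mid R]\le1/(\lambda R)$ give

$$\mathbb E[(B+2+z)^{-1/2}\mid R]\asymp(\lambda R+z)^{-1/2}.$$

So the right side of (11) is comparable to $F(H_1+x)$. Comparable nonincreasing functions have comparable fixed points. We may therefore redefine $x$ by $x=F(H_1+x)$. Then $H_1+x$ is admissible, and Lemma 5 gives

$$P\le C(H_1+x). \tag{12}$$

*Step 2: the reverse inequality.* Put $z=P+H_1$. We show that

$$x\le C(P+H_1). \tag{13}$$

It suffices to prove $F(z)\le Cz$, since $x\ge z$ implies $x\le F(z)$.

Let $L\ge1$ be an absolute constant, chosen below. We may assume $F(z)>Lz$. Put $\theta_0=Lz/F(z)$. The value $Lz$ is admissible for $A_\theta$ when $\theta\le\theta_0$.

Call a batch *large* if $b>4C_1Lz$, and let $F_{\rm large}$ be the corresponding part of $F$. In (4), keep only the large batches, the terms $y\ge b/2$, and $\theta\le\theta_0$. Lemma 6(a) gives

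$$z\ge P\ge c_1\theta_0\sum_{b\text{ large}}\nu_b\,b\,T(b)\ge c_1\theta_0F_{\rm large}(z),$$

with $c_1$ independent of $L$. For $L=\max\{1,2/c_1\}$, this says $F_{\rm large}(z)\le F(z)/2$. Hence

$$F(z)\le2s^2\,T(z)/z,\qquad s^2=\sum_{b\le4C_1Lz}\nu_bb^2. \tag{14}$$

By Lemma 3, for a large absolute $C_4$, the times $\omega=\omega_z$ and $\omega'=\omega_{C_4z}$ satisfy $\omega'-\omega\ge T(z)$ with probability at least $0.8$. By (7), $\mathbb E|X(\omega')-X(\omega)|\le Cz$.

Condition on $D,\omega,\omega'$, with $\omega'-\omega\ge T(z)$. The difference $X(\omega')-X(\omega)$ then contains an independent summand $\xi$, the total size of the batches in $(\omega,\omega+T(z)]$ that are not large. For an independent copy $\xi'$, it follows that

$$\mathbb E|\xi-\xi'|\le2\inf_a\mathbb E|\xi-a|\le Cz.$$

The variable $\xi-\xi'$ has variance $w=2s^2T(z)$ and fourth moment at most $3w^2+Cwz^2$. Hölder's inequality gives $\mathbb E|\xi-\xi'|\ge w/\sqrt{3w+Cz^2}$. Thus $w\le Cz^2$, and (14) proves (13).

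*Step 3: conclusion.* If $H<1$, then (12) and (13) give $1+P\asymp1+x$.

Suppose $H\ge1$ and $F(H)\le H/3$. Lemma 6(b) applies to every $A_\theta$. The function $f(y)=yT(y+H)/(y+H)$ increases while $f(y)/y$ decreases, so $\sum_{y=1}^{b-1}f(y)\asymp bf(b)$ for $b\ge2$. By (4), $P\asymp F(H)$. Also $F(2H)\le x\le F(H)$. Hence $P\asymp x$.

Finally, suppose $H\ge1$ and $F(H)>H/3$. The previous case, applied to $A_\theta$ with $\theta=H/(3F(H))$, gives $P\ge cH$. Also $x\ge\min\{H,F(2H)\}\ge cH$. Now (12) and (13) give $P\asymp x$. ∎

## IV. AAoI of Long Unreliable Tandem Queues

We now take $\mu_i=\mu$ and allow any renewal source from Section II. All parameters other than $N$ are fixed, and constants may depend on them. Put

$$\rho=\frac\lambda{p\mu},\qquad\sigma^2=c_Y^2+\lambda p\alpha\,\mathbb ER^2 .$$

Then $H=(\rho^2N)^{1/3}/(1-\rho)$.

**Definition 2.** Let $\mathcal A$ be the stationary Airy$_2$ process and $\mathcal B$ an independent two-sided standard Brownian motion. Define

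$$\eta(\sigma)=\mathbb E\sup_{w\in\mathbb R}\big\{\mathcal A(w)-w^2+\sqrt2\,\sigma\mathcal B(w)\big\}.$$

Let $J_k$ be the $k$-th jump time of $D$, and put $k_0=\lambda\tau-q=N\rho^2/(1-\rho)^2$. The variable $mJ_k$ is the last passage time of a $k\times N$ array of unit exponentials. It has the law of the largest eigenvalue of a complex Wishart matrix [12].

We use two published results. By [21], as $N\to\infty$,

$$\frac{\lambda J_k-k-q}H\bigg|_{k=\lfloor k_0+2H^2w\rfloor}\Longrightarrow\mathcal A(w)-w^2 \tag{15}$$

in the topology of uniform convergence on compact sets. By [22, Theorem 2], for $0<a\le1$,

$$\Pr\big[mJ_k\le(1-a)(\sqrt k+\sqrt N)^2\big]\le Ce^{-kNa^3/C}. \tag{16}$$

**Theorem 2.** For identical nodes with fixed $0<\rho<1$, $c_Y<\infty$ and $\mathbb ER^2<\infty$,

$$\Delta_N=\frac{N+\eta(\sigma)\,(N/\rho)^{1/3}+o(N^{1/3})}{p\mu-\lambda}\qquad(N\to\infty). \tag{17}$$

The same expansion holds for $W_N$. The function $\eta$ is finite and convex, and has the sign of $\sigma-1$. For $\sigma\ge1$, with absolute constants,

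$$\eta(\sigma)\asymp\min\{\sigma^2-1,\ (\sigma^2-1)^{2/3}\}. \tag{18}$$

*Proof.* Put $\Xi_N=(M-\tilde A(\tau)-q)/H$, so that $\mathbb E\Xi_N=P/H$. By Proposition 1, the expansions follow from $\mathbb E\Xi_N\to\eta(\sigma)$. Lemmas 3 and 4 do not involve $A$, and (7) uses only its mean, so all three remain valid.

*Step 1: the input.* Let $t_w=\tau+2H^2w/\lambda$. The functional central limit theorems for $\Gamma$ and $\Theta$ show that $A=\Gamma\circ\Theta$ has variance rate $\lambda c_Y^2+\lambda^2p\alpha\mathbb ER^2=\lambda\sigma^2$. Hence, locally uniformly,

$$\big(\tilde A(t_w)-\tilde A(\tau)\big)/H\Longrightarrow\sqrt2\,\sigma\mathcal B(w). \tag{19}$$

We also need that $\delta Z(\delta)$ is uniformly integrable as $\delta\downarrow0$, uniformly in $\tau$. Consider a centered random walk $\Sigma_n$ with step variance $s^2$. By Kingman's bound and heavy-traffic theorem [23], $\delta\sup_n(\Sigma_n-\delta n)$ has mean at most $s^2/2$ and converges in law to a variable with that mean. It is therefore uniformly integrable.

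This property passes to $\Theta$ by monotonicity between integer times. It passes to $\Gamma$ by inverting the renewal epochs, the first of which has finite mean. Let $Z_\Theta$ and $Z_\Gamma$ be the corresponding suprema, centered at $\tau$ and $\Theta(\tau)$. The property passes to $A$ because

$$Z((2+\lambda)\delta)\le Z_\Gamma(\delta)+(1+\lambda)Z_\Theta(\delta),\qquad\delta\le1 .$$

*Step 2: convergence in law.* By (15), $D(t_w)=k_0+2H^2w+O(H)$ in probability, locally uniformly. Since $J_{D(t)}\le t<J_{D(t)+1}$ and $\mathcal A$ is continuous,

$$\big(\lambda t_w-D(t_w)-q\big)/H\Longrightarrow\mathcal A(w)-w^2. \tag{20}$$

Take $\delta=\lambda/H$. For large $N$,

$$X(t)+\delta|t-\tau|\le\tilde A(\tau)+Z(\delta)+\lambda t-D(t)+g_{2\delta}(t).$$

By Step 1 and Lemma 4, the supremum of the left side has mean at most $q+O(H)$. It is at least $M+\delta|u_0-\tau|$. With (7), this gives $\mathbb E|u_0-\tau|=O(H^2)$.

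The maximizer is thus tight on the scale of $w$. By (19), (20) and independence, $\Xi_N$ converges in law to the supremum in Definition 2.

*Step 3: uniform integrability.* From below, $\Xi_N\ge(k_0-D(\tau))/H$. Since $m\tau=(\sqrt{k_0}+\sqrt N)^2$, (16) gives

$$\Pr[D(\tau)\ge k_0+y]\le C\exp\big(-c\min\{y^3/N,\ Ny\}\big).$$

So the negative part of $\Xi_N$ is bounded in $L^2$.

From above, $H\Xi_N\le Z(\delta)+\max\{\Lambda_+,\Lambda_-\}-q$, with $\Lambda_\pm$ as in Lemma 4. Use the notation of Lemma 2 with $t=\tau$, $r=\lambda\pm\delta$ and $a=1/H$. Jensen's inequality gives $\Lambda_\pm\le\lambda\tau+\mathbb E^{r,r}[\Omega\mid D]$. Splitting $\Omega$ into $\Omega_+$ and $\Omega_-$ and applying (5),

$$\mathbb E^{r,r}e^{a\Omega}\le\mathbb E^{re^a,r}e^{a\Omega}+\mathbb E^{r,re^{-a}}e^{a\Omega}\le2e^{a(q-\lambda\tau)+O(1)}.$$

Here we used $\varphi(z)\le q-\lambda\tau+O(H)$ for $|z-\lambda|=O(1/H)$. Thus $\mathbb Ee^{(\Lambda_\pm-q)/H}=O(1)$. With Step 1, this makes $\Xi_N$ uniformly integrable. Hence $\eta$ is finite and (17) holds.

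*Step 4: properties of $\eta$.* Convexity follows from the definition. A Poisson source without failures has $P=0$, so $\eta(1)=0$.

The variable $4^{1/3}\sup_w\{\mathcal A(w)-w^2\}$ has the Tracy–Widom GOE law [24], whose mean is $-1.2065\ldots$. Hence $\eta(0)=-0.760\ldots$. Convexity gives

$$\eta(\sigma)\le-0.76\,(1-\sigma)\quad(0\le\sigma\le1),\qquad\eta(\sigma)\ge0.76\,(\sigma-1)\quad(\sigma\ge1). \tag{21}$$

For a Poisson source, $\sigma^2=1+v$, and every $v\ge0$ occurs. Dominated convergence in (11) shows that $x/H$ tends to the solution of $\xi\sqrt{1+\xi}=v$. This solution is comparable to $\min\{v,v^{2/3}\}$, so Theorem 1 gives (18). ∎

## V. Numerical Examples and Discussions

**Exponential repairs.** Consider the setting of [1], with a Poisson source and repair rate $\gamma$. Let $\beta=\lambda/\gamma$, so that $v=2(1-p)\beta$. For $H\ge1$, the last term of (11) is comparable to $vH^{3/2}/\sqrt{H+x+\beta}$. Theorem 1 then gives, for arbitrary service rates,

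$$P\asymp\frac{\lambda v}\varepsilon+\min\Big\{vH,\ v^{2/3}H,\ \frac{vH^{3/2}}{\sqrt\beta}\Big\}.$$

For identical nodes, the penalty measured in extra benchmark hops is

$$(p\mu-\lambda)(W_N-W_N^0)\asymp v+\min\Big\{v\Big(\frac N\rho\Big)^{1/3},\ \Big(\frac{v^2N}\rho\Big)^{1/3},\ v\sqrt{\frac N{\beta(1-\rho)}}\Big\}.$$

With long and rare repairs, the penalty is first of constant order in $N$, then grows as $\sqrt N$, and finally grows as $N^{1/3}$.

**Availability is not enough.** Take $\mu=\gamma=1$ and $\alpha=0.5$ as in [1], with $\lambda=0.4$. Then $p=2/3$ and $\rho=0.6$. The table compares this system with one whose up and down periods are 100 times longer. The bounds follow from (21).

| Source | $\alpha$ | $\gamma$ | $\sigma^2$ | $\eta(\sigma)$ |
|---|---|---|---|---|
| Periodic | 0.5 | 1 | 0.27 | $\le-0.36$ |
| Poisson | 0.5 | 1 | 1.27 | $\ge0.09$ |
| Poisson | 0.005 | 0.01 | 27.67 | $\ge3.2$ |

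All three cases have the same linear term. In general, periodic sampling more than offsets the breakdown penalty at order $N^{1/3}$ exactly when $\lambda p\alpha\mathbb ER^2<1$.

**Delay per node.** Under the assumptions of Theorem 2, let $w_i$ be the mean sojourn time at node $i$. The first $n$ nodes form an $n$-node tandem. So for each fixed $\xi>1$,

$$\sum_{n<i\le\xi n}\big((p\mu-\lambda)w_i-1\big)=\eta(\sigma)\,(\xi^{1/3}-1)(n/\rho)^{1/3}+o(n^{1/3}).$$

In this block-averaged sense, the relative excess at node $n$ is $\eta(\sigma)\,n^{-2/3}/(3\rho^{1/3})$. The decomposition in [11] multiplies the excess variability by $1-\rho^2$ at each exponential node. Its end-to-end error is therefore unbounded whenever $\sigma\ne1$. This applies even to a reliable tandem with renewal input.

## VI. Conclusion

We analyzed exponential tandem queues of arbitrary length under network-wide breakdowns with finite-variance repairs. For Poisson updates, equation (11) determines the excess AAoI up to absolute factors and an additive term of the order of one sampling interval. For long homogeneous lines at fixed load, sampling and breakdowns enter the $N^{1/3}$ term through the single parameter $\sigma$. Open questions include numerically useful constants in Theorem 1, a pointwise version of the per-node rate, and non-exponential service.

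## References

[1] M. Senthil Kumar, A. Dadlani, and H. Tabassum, "Age of information in unreliable tandem queues," arXiv:2506.09245, 2025.

[2] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012.

[3] C. Kam and S. Kompella, "On the age of information for non-preemptive queues in tandem," *Frontiers Commun. Netw.*, vol. 3, 2022.

[4] F. Chiariotti, O. Vikhrova, B. Soret, and P. Popovski, "Age of information in multihop connections with tributary traffic and no preemption," *IEEE Trans. Commun.*, vol. 70, 2022.

[5] F. Miguelez, U. Ayesta, J. Doncel, and M. D. Ugarte, "On the age of information in single-server queues with aged updates," arXiv:2506.19648, 2025.

[6] M. S. Kumar, A. Dadlani, M. Moradian, A. Khonsari, and T. A. Tsiftsis, "On the age of status updates in unreliable multi-source M/G/1 queueing systems," *IEEE Commun. Lett.*, vol. 27, 2023.

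[7] "Age of information in updating systems with unreliable parallel servers," arXiv:2612.19341, 2026.

[8] T. Mountford and B. Prabhakar, "On the weak convergence of departures from an infinite series of ·/M/1 queues," *Ann. Appl. Probab.*, vol. 5, 1995.

[9] F. Baccelli, A. Borovkov, and J. Mairesse, "Asymptotic results on infinite tandem queueing networks," *Probab. Theory Relat. Fields*, vol. 118, 2000.

[10] F. Ciucu and S. Mehri, "Poly-exp bounds in tandem queues," arXiv:2304.10162, 2023.

[11] W. Whitt, "The queueing network analyzer," *Bell Syst. Tech. J.*, vol. 62, 1983.

[12] K. Johansson, "Shape fluctuations and random matrices," *Commun. Math. Phys.*, vol. 209, 2000.

[13] J. Baik and R. R. Nadakuditi, "Batch latency analysis and phase transitions for a tandem of queues with exponentially distributed service times," arXiv:1403.2400, 2014.

[14] S. Chhita, P. L. Ferrari, and H. Spohn, "Limit distributions for KPZ growth models with spatially homogeneous random initial conditions," *Ann. Appl. Probab.*, vol. 28, 2018.

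[15] E. Cator and P. Groeneboom, "Second class particles and cube root asymptotics for Hammersley's process," *Ann. Probab.*, vol. 34, 2006.

[16] E. Emrah, C. Janjigian, and T. Seppäläinen, "Optimal-order exit point bounds in exponential last-passage percolation via the coupling technique," *Probab. Math. Phys.*, vol. 4, 2023.

[17] L. E. Meester and J. G. Shanthikumar, "Regularity of stochastic processes: A theory based on directional convexity," *Probab. Eng. Inf. Sci.*, vol. 7, 1993.

[18] N. O'Connell and M. Yor, "A representation for non-colliding random walks," *Electron. Commun. Probab.*, vol. 7, 2002.

[19] R. R. Weber, "The interchangeability of ·/M/1 queues in series," *J. Appl. Probab.*, vol. 16, 1979.

[20] G. Last and M. Penrose, *Lectures on the Poisson Process*. Cambridge Univ. Press, 2017.

[21] D. Dauvergne, M. Nica, and B. Virág, "Uniform convergence to the Airy line ensemble," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 59, 2023.

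[22] M. Ledoux and B. Rider, "Small deviations for beta ensembles," *Electron. J. Probab.*, vol. 15, 2010.

[23] S. Asmussen, *Applied Probability and Queues*, 2nd ed. Springer, 2003.

[24] I. Corwin, J. Quastel, and D. Remenik, "Continuum statistics of the Airy$_2$ process," *Commun. Math. Phys.*, vol. 317, 2013.
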